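# The Complexity of Regression under Sign Constraints on Divided Differences in $\mathbb{R}^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ samples at increasing abscissae, *oligo-modal regression of order $r$* seeks the closest vector whose $r$-th divided differences change sign at most $q$ times. We determine its complexity for every fixed order, under unweighted least squares and least absolute error, when $q$ and the rational abscissae are part of the input. The problem is polynomial for $r\le2$, as was essentially known, and it is NP-hard for every $r\ge3$. The hard instances use exponentially close abscissae.

We also give positive results for abscissae whose range is polynomial in units of the smallest gap, such as equally spaced ones. For every fixed order, every closed finite-state sign constraint then admits a fully polynomial approximation scheme. If the data are a feasible signal plus white Gaussian noise, the *exact* least squares regression can be found with probability $1-\delta$, using a number of arithmetic operations polynomial in $N$, $1/\delta$ and the size of the constraint.

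## I. Introduction

Let $t(1)<\dots<t(N)$ be sampling instants, or *nodes*, and let $\mathbf y\in\mathbb R^N$ be the observations. We study problems of the form

$$\textbf{minimize}:\ \|\mathbf y-\mathbf x\|_p$$
$$\textbf{subject to}:\ \mathbf x\in\Phi$$

with $p=2$ (Least Squares, LS) or $p=1$ (Least Absolute Error, LAE).

Sidiropoulos and Bro [1] considered sets $\Phi$ defined through the *sign skeleton* of $\mathbf x$, the sequence of signs of its first differences. They reduced LAE regression on such sets to a finite problem, and solved several instances by Dynamic Programming (DP). One instance is *oligo-modal* regression, which limits the number of peaks. They also suggested that their approach extends to other shapes, such as piecewise convexity.

This raises the question of how far exact and efficient regression extends beyond first differences. Define divided differences by $D^0\mathbf x=\mathbf x$ and

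$$D^{j+1}x(n)=\frac{D^jx(n+1)-D^jx(n)}{t(n+j+1)-t(n)}. \tag{1}$$

Let $\Omega_{r,q}$ be the set of $\mathbf x$ for which $D^r\mathbf x$, with zeros deleted, has at most $q$ sign changes. For $r=1$ this limits the number of peaks and valleys. For $r=2$ it limits the number of inflections, and for $r=3$ the number of extrema of the second derivative. We call regression on $\Omega_{r,q}$ *oligo-modal regression of order $r$*.

Our main result, Theorem 1, locates the boundary of tractability between $r=2$ and $r=3$, for both LS and LAE, when $q$ and the nodes are part of the input. Theorems 2 and 3 show what remains possible at all orders when the nodes are not too unevenly spaced.

### A. Organization

Section II reviews earlier work, states the main theorem and treats orders one and two. Section III constructs the hard instances. Sections IV and V prove hardness for LAE and LS, respectively. Section VI treats general finite-state constraints, and Section VII concludes.

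## II. Oligo-modal Regression of Order $r$

### A. Previous Approaches

Smoothing by constraining the signs of divided differences goes back to Cullinan and Powell [2]. The closest earlier results are the following.

- Demetriou and Powell [3] solved the LS problem for $r=1$ in polynomial time, by showing that an optimal fit separates into independent monotone fits. They studied the corresponding LS problem for $r=2$ in [4]. Feng *et al.* [5] treat increasing fits with one inflection.
- Other first-order constraints have been handled by exponential-time search [6], by DP over a finite alphabet [7], [1], and by functional pruning [8].
- If all signs are prescribed, the problem is convex. Durfee *et al.* [9] give fast algorithms for prescribed bounds on first and second differences in the maximum norm.
- Curmei and Hall [10] prove NP-hardness of shape-constrained regression with multivariate polynomials. There, even testing feasibility is hard, whereas membership in $\Omega_{r,q}$ is trivial to test.

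For any $r$, enumerating sign patterns solves the problem with at most $2^N$ convex programs. To our knowledge, neither a polynomial algorithm nor a hardness result was known for any $r\ge3$.

### B. The Main Result

*Theorem 1:* Fix $r\ge1$ and $p\in\{1,2\}$. Consider regression on $\Omega_{r,q}$, where the input consists of $q$, rational nodes and rational data, written in binary.

(i) If $r\le2$, it is solvable in polynomial time.

(ii) If $r\ge3$, it is NP-hard. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be solved in time $2^{o(N)}$ times a polynomial in the input length.

The new part is (ii). We reduce from the NP-complete problem PARTITION [11]: given positive integers $\nu_1,\dots,\nu_I$, decide whether $\sum_i b_i\nu_i=0$ for some signs $b_i=\pm1$.

Both of our reductions have $N=O(I)$. The textbook reduction from 3-SAT to PARTITION, through subset sum [12], uses a number of integers linear in the number of variables and clauses. Under ETH, 3-SAT has no algorithm subexponential in that number [13]. Hence the ETH statement will follow from the reductions.

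### C. Orders One and Two

The next lemma is the separation idea of [3], [4], in a form that also covers LAE.

Compare candidates lexicographically by $(\|\mathbf y-\mathbf x\|_p^p,\|\mathbf y-\mathbf x\|_2^2)$. On a nonempty closed convex set, this criterion has a unique minimizer, and every local minimizer is global. A *block fit* is the minimizer for a segment of $\mathbf y$ under $D^r\mathbf x\ge0$, or under $D^r\mathbf x\le0$.

*Lemma 1:* For $r\le2$, some regression on $\Omega_{r,q}$ is a concatenation of block fits.

*Proof:* Let $\mathbf x$ be a lexicographic minimizer on $\Omega_{r,q}$. Let $n_1<\dots<n_s$ index the last nonzero entry of $D^r\mathbf x$ before each sign change. Cutting after these indices splits $D^r\mathbf x$ into runs of alternating weak sign.

Define a convex cone $\mathcal C$ by leaving the entries $n_i,\dots,n_i+r-1$ unconstrained, and requiring every other entry to have the weak sign of its run. Near $\mathbf x$, entry $n_i$ keeps its strict sign. Entry $n_i+1$ lies at the junction of two runs, so its sign cannot increase the count. Thus all points of $\mathcal C$ near $\mathbf x$ are feasible, and $\mathbf x$ is the minimizer on $\mathcal C$.

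No constraint of $\mathcal C$ involves both node $n_i+r-1$ and node $n_i+r$. So $\mathcal C$ is a product of cones, one for each block. ■

There are $O(N^2)$ block fits, each computable in polynomial time by linear and convex quadratic programming [14]. Their values provide $O(N^2)$ candidates for each $x(n)$. Now run DP over these candidates, with a state that records the last $r$ values, the last nonzero sign, and the number of sign changes. This proves Theorem 1(i).

For $r\ge3$, freeing two adjacent differences no longer disconnects the blocks. We use the remaining coupling to carry a partial sum along the signal.

## III. A Family of Instances with a Discrete Limit

Fix $r\ge3$. Constants $C,C_0,C_1,\dots$ depend only on $r$, and $C$ may change from line to line.

The data will have $m$ very sharp corners, which together use up all permitted sign changes. Each corner will have two preferred positions, and choosing between them will encode a sign.

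### A. Construction

A *link* consists of $r+1$ consecutive nodes with gaps $1,G,\dots,G,1$. On a link, the $r$-th divided difference is a positive multiple of a linear form with coefficients $c_0,\dots,c_r$, normalized by $c_r=1$. By symmetry, $c_0=(-1)^r$.

The coefficient of a node is inversely proportional to the product of its differences from the other nodes. So, as $G\to\infty$, we have $|c_1|=|c_{r-1}|\to1$, and $c_j\to0$ for $2\le j\le r-2$. Fix a positive integer $G$ such that

$$|c_j|<2\quad\text{for all } j. \tag{2}$$

A *cluster* consists of seven consecutive nodes with gaps $\epsilon$. Arrange the nodes as

$$\text{link }0,\ \text{cluster }1,\ \text{link }1,\ \dots,\ \text{cluster }m,\ \text{link }m,$$

where neighbors share an end node. Then $N=(m+1)r+6m+1$. Denote the nodes of cluster $k$ by $t_{k,1},\dots,t_{k,7}$. Nodes in no cluster are called *outer*.

The construction has rational parameters $a_1,\dots,a_m\ge1$, $B\ge1$ and $0<\eta\le1/7$. With $C_1$ a sufficiently large integer, set

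$$\epsilon=\frac{\eta}{C_1mB},\qquad q=m(r-2),\qquad s_k=(-1)^{rk}.$$

Let $\mathbf g$ be the vector of samples of

$$g(t)=\frac1\epsilon\sum_{k=1}^m s_ka_k\left[(t-t_{k,3})_++(t-t_{k,5})_+\right].$$

We always write $\mathbf x=\mathbf g+\mathbf e$. Let $e_{k,i}$ be $s_k$ times the value of $\mathbf e$ at $t_{k,i}$. The scaled slope changes in cluster $k$ are

$$u_{k,1}=e_{k,2}-e_{k,1},\qquad u_{k,7}=e_{k,6}-e_{k,7},$$
$$u_{k,i}=e_{k,i-1}-2e_{k,i}+e_{k,i+1}+a_k\mathbf 1\{i\in\{3,5\}\},\qquad 2\le i\le6.$$

They satisfy $\sum_iu_{k,i}=2a_k$.

For $0\le k\le m$, let $w_k$ be $s_{k+1}$ times the form $(c_0,\dots,c_r)$ applied to $\mathbf e$ on link $k$. Since $g$ is affine on each link, $w_k$ is a positive multiple of $s_{k+1}D^r\mathbf x$ on link $k$. Moreover,

$$w_k=e_{k,7}+e_{k+1,1}+(\text{terms at the outer nodes of link }k), \tag{3}$$

with the convention $e_{0,7}=e_{m+1,1}=0$.

*Definition 1:* Let $\rho=(-1,-1,-1,0,1,1,1)$. A vector $\mathbf e$ is *ideal* if all $w_k$ vanish and, for each cluster $k$,

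$$e_{k,i}=\ell_k+z_k\rho_i\quad(1\le i\le7),\qquad \ell_k\in\mathbb R,\quad z_k=\pm a_k.$$

The cluster condition says exactly that all $u_{k,i}$ vanish except one, which equals $2a_k$. The exception is at $i=3$ if $z_k=a_k$, and at $i=5$ if $z_k=-a_k$. We call that node the *hinge*.

### B. Counting Sign Changes

Let $n_k$ now be the index of $t_{k,1}$. For $2\le j\le r$, the *window of order $j$* of cluster $k$ is the sequence

$$D^jx(n),\qquad n_k-j\le n\le n_k+6.$$

Its two end entries are computed within links. If $\|\mathbf e\|_\infty\le B$, they have modulus at most $2^rB$. The vector $D^r\mathbf x$ consists of the interiors of the $m$ windows of order $r$, interleaved with the $m+1$ link entries.

A *zigzag of length $L$ and height $\Lambda$* is a subsequence of a window, running from its first entry to its last, whose $L$ increments alternate in sign and have modulus at least $\Lambda$. The following is a quantitative form of Rolle's theorem.

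*Lemma 2:* There is a constant $C_0\ge2^{r+1}$ with the following property. Suppose that $\|\mathbf e\|_\infty\le B$, and that a window of order 2 has a zigzag of length $L$ and height $C_0B$. Then the interior of the corresponding window of order $r$ has $L+r-3$ nonzero entries of alternating sign. The first has the sign of the first increment.

*Proof:* Consider a zigzag of length $L$ and height $\Lambda$ in the window of order $j<r$. By (1), each increment is a sum of at most $r+6$ interior entries of the window of order $j+1$, with positive weights at most $rG$.

That interior therefore has $L$ entries with the signs of the increments, in the same order, and with modulus at least $\Lambda'=\Lambda/(rG(r+6))$. If $\Lambda'\ge2^{r+1}B$, adjoining the two end entries gives a zigzag of length $L+1$ and height $\Lambda'/2$, with the same first sign.

Iterate from $j=2$, taking $C_0=2^{r+1}(2rG(r+6))^r$. ■

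*Lemma 3:* Suppose that $\|\mathbf e\|_\infty\le B$.

(a) The interior of the window of order $r$ of cluster $k$ has $r-1$ nonzero entries of alternating sign. The first has sign $s_k$ and the last has sign $s_{k+1}$.

(b) If $\mathbf x\in\Omega_{r,q}$, then for all $k$ and $i$,

$$w_k\ge0,\qquad u_{k,i}>-\eta,\qquad \min(u_{k,3},u_{k,5})<u_{k,4}+2\eta.$$

*Proof:* For $2\le i\le6$, the second divided difference centered at $t_{k,i}$ equals $s_ku_{k,i}/(2\epsilon^2)$. For $i=1,7$, it equals $(s_ku_{k,i}/\epsilon+\chi)/(1+\epsilon)$ with $|\chi|\le2B$.

Take $C_1\ge8C_0$. Whenever $|u_{k,i}|\ge\eta$, this difference has the sign of $s_ku_{k,i}$ and modulus at least $\eta/(4\epsilon)\ge2C_0B$.

Some $u_{k,i}$ is at least $2a_k/7\ge\eta$. This gives a zigzag of length 2 and height $C_0B$, so Lemma 2 yields (a).

The entries in (a) already account for $m(r-2)=q$ sign changes. If $\mathbf x$ is feasible, the entry of link $k$ must therefore have weak sign $s_{k+1}$, that is, $w_k\ge0$. Also, no window interior can contain $r$ alternating entries. By Lemma 2, no window of order 2 has a zigzag of height $C_0B$ and length 3 or more.

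If $u_{k,i}\le-\eta$, then this node and a node with $u_{k,i'}\ge\eta$ give such a zigzag of length 3. Hence all $u_{k,i}>-\eta$. If $\min(u_{k,3},u_{k,5})\ge u_{k,4}+2\eta$, then $u_{k,3},u_{k,5}>\eta$, and nodes $3,4,5$ give such a zigzag of length 4. ■

### C. A Linear Penalty That Selects Ideal Vectors

Put $\mu=(2,\tfrac12,0,\tfrac12,0,\tfrac12,2)$ and

$$\Psi(\mathbf e)=\frac12\sum_{k=0}^m w_k+\sum_{k=1}^m\sum_{i=1}^7\mu_iu_{k,i}.$$

Since $\mu_3=\mu_5=0$, the function $\Psi$ is linear and vanishes on ideal vectors. Write $\Psi(\mathbf e)=\langle\mathbf f,\mathbf e\rangle$. Collecting coefficients, and using (2) and (3), we find

$$\mathbf f=s_k(-1,1,1,-1,1,1,-1)\ \text{ on cluster }k,\qquad |f(n)|\le1-\gamma\ \text{ at outer nodes}, \tag{4}$$

where $\gamma>0$ depends only on $r$.

*Lemma 4:*

(a) If $\mathbf x\in\Omega_{r,q}$ and $\|\mathbf e\|_\infty\le B$, then $\Psi(\mathbf e)\ge-6m\eta$. Moreover, some ideal $\mathbf e^*$ satisfies $\|\mathbf e-\mathbf e^*\|_\infty\le C(\Psi(\mathbf e)+7m\eta)$.

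(b) If $\mathbf e^*$ is ideal and $\|\mathbf e^*\|_\infty\le B/2$, then some $\mathbf x\in\Omega_{r,q}$ satisfies $\|\mathbf e-\mathbf e^*\|_\infty\le\eta$.

*Proof:* (a) By Lemma 3(b), every term on the right of

$$\Psi(\mathbf e)+\tfrac{11}2m\eta=\frac12\sum_kw_k+\sum_{k,i}\mu_i(u_{k,i}+\eta)$$

is nonnegative. This gives the first claim.

Put $\psi=\Psi(\mathbf e)+7m\eta\ge\eta$. Then $0\le w_k\le2\psi$, and $|u_{k,i}|\le2\psi$ for $i\ne3,5$. Lemma 3(b) also gives $|\min(u_{k,3},u_{k,5})|\le4\psi$. Since $\sum_iu_{k,i}=2a_k$, the remaining entry is within $C\psi$ of $2a_k$.

The $u_{k,i}$ determine the $e_{k,i}$ by two summations, up to an additive constant. A change of at most $C\psi$ per node therefore gives every cluster the form in Definition 1. A further change of at most $C\psi$ at one outer node of each link makes all $w_k$ vanish.

(b) Since $w_k=0$, a polynomial $P_k$ of degree less than $r$ agrees with $\mathbf g+\mathbf e^*$ on link $k$. It is the affine piece of $g$ on that link, plus a polynomial whose derivative is at most $CB$ in modulus within distance 6 of the link.

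From $t_{k,1}$ to the hinge of cluster $k$, the vector $\mathbf g+\mathbf e^*$ equals the affine piece of $g$ on link $k-1$ plus a constant. So $P_{k-1}$ is within $C\epsilon B$ of $\mathbf g+\mathbf e^*$ on these nodes. The same holds for $P_k$ from the hinge to $t_{k,7}$.

Add constants to $P_1,\dots,P_m$ in turn, so that consecutive polynomials agree at the hinges. Let $\mathbf x$ sample the resulting continuous piecewise polynomial. For large $C_1$,

$$\|\mathbf e-\mathbf e^*\|_\infty\le Cm\epsilon B\le\eta,$$

and in particular $\|\mathbf e\|_\infty\le B$.

An entry of $D^r\mathbf x$ can be nonzero only if a hinge lies strictly between its first and last nodes. There are $r-1$ such entries per cluster. By Lemma 3(a), they alternate from $s_k$ to $s_{k+1}$. Hence $D^r\mathbf x$ has exactly $q$ sign changes. ■

## IV. Oligo-modal LAE Regression of Order $r\ge3$

Given a PARTITION instance, take

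$$m=I,\qquad a_k=\nu_k,\qquad R=2\sum_k\nu_k,\qquad B=9mR,\qquad \eta=\frac1{C_2N^2},$$

where $C_2$ is a large integer. Let $\mathbf y=\mathbf g-R\mathbf f$ at cluster nodes, and $\mathbf y=\mathbf g$ at outer nodes. This instance can be written down in polynomial time.

*Proposition 1:* The PARTITION instance is solvable if and only if some $\mathbf x\in\Omega_{r,q}$ has $\|\mathbf y-\mathbf x\|_1\le7mR+N\eta$.

*Proof:* Suppose it is solvable, and choose $z_k=\pm a_k$ with $\sum_k(-1)^kz_k=0$. Let $\mathbf e^*$ vanish at the outer nodes. On the clusters, give it the form in Definition 1, with $e^*_{1,1}=0$ and $e^*_{k+1,1}=-e^*_{k,7}$. Then

$$(-1)^ke^*_{k,7}=2\sum_{j\le k}(-1)^jz_j.$$

In particular $e^*_{m,7}=0$, so $\mathbf e^*$ is ideal by (3). Also $\|\mathbf e^*\|_\infty\le R$. At a cluster node, (4) therefore gives $|e^*(n)+Rf(n)|=R+f(n)e^*(n)$. Hence

$$\|\mathbf y-\mathbf g-\mathbf e^*\|_1=7mR+\Psi(\mathbf e^*)=7mR,$$

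and Lemma 4(b) supplies the required $\mathbf x$.

Conversely, (4) shows that every $\mathbf x$ satisfies

$$\|\mathbf y-\mathbf x\|_1\ \ge\ 7mR+\Psi(\mathbf e)+\gamma\sum_{n\text{ outer}}|e(n)|. \tag{5}$$

Let $\mathbf x$ be feasible with error at most $7mR+N\eta$. Then $\|\mathbf e\|_\infty\le8mR+1\le B$, so Lemma 4(a) applies. Together with (5), it gives $\Psi(\mathbf e)\le N\eta$, and $|e(n)|\le CN\eta$ at the outer nodes.

It follows that some ideal $\mathbf e^*$ has modulus at most $CN\eta$ at all outer nodes. Take the alternating sum of its equations $w_k=0$. By (3),

$$\Big|2\sum_k(-1)^kz_k\Big|\le CN^2\eta<1$$

when $C_2$ is large. The sum is an integer, so it is zero. ■

This proves Theorem 1(ii) for $p=1$.

## V. Oligo-modal LS Regression of Order $r\ge3$

Under LS, the influence of a hinge decays exponentially along the signal, so short-range interactions could swamp the long-range ones that encode PARTITION. We avoid this by grouping the hinges into triples whose external effects cancel exactly. We then perturb each triple to produce the desired interactions.

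### A. The Cost of an Ideal Vector

Fix $\mathbf z=(z_1,\dots,z_m)$. Put $(\Delta\mathbf z)_k=z_k-z_{k+1}$ for $0\le k\le m$, where $z_k$ and $\ell_k$ are zero for $k=0$ and $k=m+1$.

For an ideal vector, cluster $k$ contributes $7\ell_k^2+6z_k^2$ to $\|\mathbf e\|_2^2$. By (3), the link equations read

$$\ell_k+\ell_{k+1}+(\text{outer terms})=-(\Delta\mathbf z)_k.$$

Regard these as linear equations in the variables $\sqrt7\,\ell_k$ and the outer values. Their Gram matrix $T$, indexed by $0,\dots,m$, is tridiagonal and positive definite. With $\kappa=2+7\sum_{j=1}^{r-1}c_j^2$, its entries are

$$T_{k,k+1}=\frac17,\qquad T_{k,k}=\frac\kappa7\quad(0<k<m),\qquad T_{0,0}=T_{m,m}=\frac{\kappa+6}7.$$

By the formula for a minimum-norm solution, the least value of $\|\mathbf e\|_2^2$ for the given $\mathbf z$ is

$$6\|\mathbf a\|_2^2+\mathbf z^TQ\mathbf z,\qquad Q=\Delta^TT^{-1}\Delta. \tag{6}$$

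We will make (6) encode PARTITION. Quadratic forms with product-form off-diagonal entries, as below, are the half-products of Badics and Boros [15]. Here the matrix is dictated by the regression problem, and only the amplitudes $a_k$ can be chosen.

*Lemma 5:* Given a PARTITION instance, let $m=3I$. One can compute in polynomial time rationals $a_k\ge1$ and $F$ with the following property. The minimum of $\|\mathbf e\|_2^2$ over ideal vectors is $F$ if the instance is solvable, and at least $F+1$ otherwise.

*Proof:* *Step 1: triples with no external effect.* Triple $i$ consists of clusters $3i-2,3i-1,3i$. Let $\mathbf h_i\in\mathbb R^m$ equal $(1,\kappa,1)$ on this triple, and zero elsewhere.

On links $3i-3,\dots,3i$, the vector $\Delta\mathbf h_i$ equals $(-1,\,1-\kappa,\,\kappa-1,\,1)$. This is $T\boldsymbol\lambda$, where $\boldsymbol\lambda$ has entries $-7$ and $7$ at links $3i-2$ and $3i-1$, and is zero elsewhere. Therefore

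$$Q\mathbf h_i=\Delta^T\boldsymbol\lambda=(-7,14,-7)\ \text{ on triple }i,\ \text{ and zero elsewhere}. \tag{7}$$

*Step 2: prescribing the interactions.* The inverse of a nonsingular symmetric tridiagonal matrix with nonzero off-diagonal entries has the form

$$(T^{-1})_{j,k}=U_jV_k\qquad(j\le k);$$

see [16]. We may take $\mathbf V$ to be the first column of $T^{-1}$, and $\mathbf U$ a rational multiple of the last. These vectors are linearly independent. Both satisfy

$$X_{j-1}+\kappa X_j+X_{j+1}=0\qquad(0<j<m).$$

Suppose a linear combination of $\mathbf U$ and $\mathbf V$ is constant on links $3i-3,\dots,3i$. The recurrence forces the constant to be zero, and then forces the combination to vanish everywhere.

As $\boldsymbol\pi$ ranges over vectors supported on triple $i$, the vector $\Delta\boldsymbol\pi$ ranges over all zero-sum vectors on those four links. Thus $\mathbf U$ and $\mathbf V$ act as independent functionals on these vectors. By Gaussian elimination, we find $\boldsymbol\pi_i$, supported on triple $i$, with

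$$\langle\mathbf U,\Delta\boldsymbol\pi_i\rangle=\langle\mathbf V,\Delta\boldsymbol\pi_i\rangle=\nu_i.$$

For $i<j$, no index in the support of $\Delta\boldsymbol\pi_i$ exceeds any index in the support of $\Delta\boldsymbol\pi_j$. Hence

$$\boldsymbol\pi_i^TQ\boldsymbol\pi_j=\nu_i\nu_j\qquad(i\ne j). \tag{8}$$

Put $\mathbf h=\sum_i\mathbf h_i$ and $\boldsymbol\pi=\sum_i\boldsymbol\pi_i$. Choose an integer $A$, of polynomial length, with

$$A\ge(1+\|Q\|_2)(1+\|\mathbf h\|_2)(1+\|\boldsymbol\pi\|_2).$$

Set $\mathbf a=A\mathbf h+\boldsymbol\pi$. All its entries are at least 1.

*Step 3: signs that agree within each triple.* Write $\mathbf z=\boldsymbol\beta\circ\mathbf a$, the entrywise product with a sign vector $\boldsymbol\beta$. Suppose $\boldsymbol\beta$ equals $b_i$ throughout triple $i$, for every $i$. Then (7) and (8) give

$$\mathbf z^TQ\mathbf z=E_0+\Big(\sum_ib_i\nu_i\Big)^2, \tag{9}$$

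where

$$E_0=\sum_i\left[(A\mathbf h_i+\boldsymbol\pi_i)^TQ(A\mathbf h_i+\boldsymbol\pi_i)-\nu_i^2\right].$$

Taking all $b_i=1$, and using the choice of $A$, we obtain

$$E_0\le\mathbf a^TQ\mathbf a\le A^2(\mathbf h^TQ\mathbf h+3).$$

*Step 4: all other signs.* Let $b_i$ be the middle sign of triple $i$. Then $\boldsymbol\beta\circ\mathbf h=\sum_ib_i\mathbf h_i+\boldsymbol\phi$, where $\boldsymbol\phi$ equals $-2b_i$ at each disagreeing position of triple $i$, and is zero elsewhere.

By (7), each disagreement adds 28 to the cross term of the quadratic form. Also $\boldsymbol\phi^TQ\boldsymbol\phi\ge0$. If there is any disagreement, then

$$(\boldsymbol\beta\circ\mathbf h)^TQ(\boldsymbol\beta\circ\mathbf h)\ge\mathbf h^TQ\mathbf h+28,$$

and consequently

$$\mathbf z^TQ\mathbf z\ge A^2(\mathbf h^TQ\mathbf h+26)\ge E_0+1.$$

By (6) and (9), $F=6\|\mathbf a\|_2^2+E_0$ has the required property. ■

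### B. The Reduction

Take $\mathbf a$ and $F$ from Lemma 5. With $C_3$ a large integer, put

$$W=\lceil|F|\rceil+1,\qquad M=C_3NW^3,\qquad B=2MN+2W,\qquad \eta=\frac1{100MN}.$$

Let $\mathbf y=\mathbf g-M\mathbf f$. All these numbers have polynomial length. We have

$$\|\mathbf y-\mathbf x\|_2^2=M^2\|\mathbf f\|_2^2+\mathcal J(\mathbf e),\qquad \mathcal J(\mathbf e)=\|\mathbf e\|_2^2+2M\Psi(\mathbf e).$$

*Proposition 2:* The PARTITION instance is solvable if and only if some $\mathbf x\in\Omega_{r,q}$ has $\mathcal J(\mathbf e)\le F+\frac12$.

*Proof:* If it is solvable, some ideal $\mathbf e^*$ has $\|\mathbf e^*\|_2^2=F\le W^2$. Since $\|\mathbf f\|_\infty\le1$, Lemma 4(b) gives a feasible point with

$$\mathcal J(\mathbf e)\le F+2WN\eta+N\eta^2+2MN\eta\le F+\tfrac12.$$

Conversely, let $\mathbf x$ be feasible with $\mathcal J(\mathbf e)\le F+\frac12\le W^2$. Then $\|\mathbf e+M\mathbf f\|_2\le M\|\mathbf f\|_2+W$, so $\|\mathbf e\|_\infty\le B$. Lemma 4(a) gives $2M\Psi(\mathbf e)\ge-\frac18$. Consequently

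$$\|\mathbf e\|_2^2\le F+\tfrac58\le W^2,\qquad \Psi(\mathbf e)\le\frac{W^2}{2M}.$$

By Lemma 4(a) again, and for large $C_3$, some ideal $\mathbf e^*$ satisfies

$$\|\mathbf e-\mathbf e^*\|_2\le\frac{C\sqrt N\,W^2}{M}\le\frac1{10W}.$$

Thus $\|\mathbf e^*\|_2^2\le F+\frac58+\frac15+\frac1{100}<F+1$. By Lemma 5, the instance is solvable. ■

This completes the proof of Theorem 1.

## VI. Finite-State Constraints of Any Order

Fix any $r\ge1$. Let $\mathcal A$ be a nondeterministic automaton with $|\mathcal A|$ transitions, labeled by the relations $\le$, $=$ and $\ge$. Assume that it accepts some word of length $N-r$. Let $\Phi$ consist of those $\mathbf x$ for which some accepted word correctly compares each $D^rx(n)$ with zero. We call $\Phi$ a *closed finite-state constraint of order $r$*.

One example is $\Omega_{r,q}$. Another, for $r=2$, requires every $\alpha$ consecutive samples to be convex or concave.

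Scale the nodes so that the smallest gap is 1. Define the *spread* $\Gamma=t(N)-t(1)$, and put $K=N\,r!\,\Gamma^r$. For equally spaced nodes, $\Gamma=N-1$. Write $\mathrm{OPT}$ for the least value of $\|\mathbf y-\mathbf x\|_p$ on $\Phi$.

*Property 1:* $\|D^r\mathbf e\|_\infty\le2^r\|\mathbf e\|_\infty$ for every $\mathbf e$.

*Property 2:* Every $\mathbf v\in\mathbb R^{N-r}$ equals $D^r\mathbf c$ for some $\mathbf c$ with $\|\mathbf c\|_2\le\|\mathbf c\|_1\le K\|\mathbf v\|_\infty$.

Property 1 follows directly from (1). For Property 2, invert (1) by summation from zero initial values, and use $\sum_n(t(n+j)-t(n))\le j\Gamma$.

### A. Approximate Regression

The digital algorithms of [7], [1] quantize the output. We quantize the residual instead, tolerate small violations of the constraint, and repair them afterwards.

*Theorem 2:* Fix $r$ and $p\in\{1,2\}$. For any closed finite-state constraint of order $r$ and any $0<\delta\le1$, one can find $\mathbf x\in\Phi$ with

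$$\|\mathbf y-\mathbf x\|_p\le(1+\delta)\,\mathrm{OPT}$$

in $O\big(|\mathcal A|\,N\,(K^2/\delta)^{r+1}\big)$ arithmetic operations.

*Proof:* Say that $\mathbf x$ *violates* a word by $\tau$ if $\tau$ is the largest distance of an entry $D^rx(n)$ from the set that the word allows for it. By Property 2, a vector that violates an accepted word by $\tau$ can be moved into $\Phi$ by a correction of norm at most $K\tau$.

Let $\tau$ be the least violation of an accepted word by $\mathbf y$. A bottleneck path computation finds it. Properties 1 and 2 give

$$2^{-r}\tau\le\mathrm{OPT}\le K\tau.$$

If $\tau=0$, return $\mathbf y$. Otherwise put $h=\delta\tau/(4^rK)$. Consider the residuals $\mathbf e$ with entries in $h\mathbb Z\cap[-K\tau,K\tau]$ for which $\mathbf y+\mathbf e$ violates some accepted word by at most $2^rh$. Rounding an optimal residual toward zero gives one of these, with norm at most $\mathrm{OPT}$.

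DP finds such a residual of least norm. Its state is the automaton state together with the last $r$ residuals, each of which takes $O(K^2/\delta)$ values. The final correction adds at most $2^rKh\le\delta\,\mathrm{OPT}$ to the error. ■

For rational input, all numbers in this computation have polynomial length.

### B. Exact LS Regression of Noisy Signals

Random perturbations often turn approximation schemes into exact algorithms, as Beier and Vöcking [17] showed for binary optimization with linear objectives. We prove a counterpart for projection onto $\Phi$.

*Theorem 3:* Fix $r$, and let $\Phi$ be a closed finite-state constraint of order $r$. Suppose $\mathbf y=\mathbf x^\circ+\sigma\boldsymbol\xi$, where $\sigma>0$, $\boldsymbol\xi$ is standard Gaussian, and $\mathbf x^\circ$ is within Euclidean distance $\Theta\sigma$ of $\Phi$.

Given $\Theta$ and $0<\delta<1$, an algorithm that knows neither $\mathbf x^\circ$ nor $\sigma$ returns an exact LS regression of $\mathbf y$ on $\Phi$ with probability at least $1-\delta$. Its number of real arithmetic operations is polynomial in $|\mathcal A|$, $N$, $\Gamma$, $\Theta$ and $1/\delta$.

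*Proof:* Write $D^rx(n)=\langle\mathbf d_n,\mathbf x\rangle$, so that $\|\mathbf d_n\|_2\le2^r$. For an index set $Z$, let $P_Z$ be the orthogonal projection onto $\{\mathbf x:D^rx(n)=0\text{ for all }n\in Z\}$.

If $Z$ is the zero set of $D^r\hat{\mathbf x}$ for an LS regression $\hat{\mathbf x}$, then $\hat{\mathbf x}=P_Z\mathbf y$. Indeed, small moves within that subspace preserve all signs. Break ties between regressions by a fixed ordering of the sets $Z$.

For $n\notin Z$, apply Property 2 to the $n$-th unit vector. It gives $\mathbf c$ in the range of $P_Z$ with $\langle\mathbf d_n,\mathbf c\rangle=1$ and $\|\mathbf c\|_2\le K$. Hence

$$\|P_Z\mathbf d_n\|_2\ge1/K\qquad(n\notin Z). \tag{10}$$

Fix $n$. Let $\varphi(s)$ be the $n$-th entry of $D^r\hat{\mathbf x}$ for the data $\mathbf y+s\mathbf d_n$. That regression minimizes $\|\mathbf y-\mathbf x\|_2^2-2sD^rx(n)$ on $\Phi$. Comparing it with any $\mathbf x\in\Phi$ such that $\|\mathbf y-\mathbf x\|_2^2\le\mathrm{OPT}^2+\ze$ gives

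$$\varphi(-s)-\frac{\zeta}{2s}\ \le\ D^rx(n)\ \le\ \varphi(s)+\frac{\zeta}{2s}\qquad(s>0), \tag{11}$$

where $\zeta\ge0$ is the permitted excess of squared error over $\mathrm{OPT}^2$. Taking $\zeta=0$, at each point of the line, shows that $\varphi$ is nondecreasing.

The selected $Z$ is determined by finitely many polynomial inequalities in $s$, so $\varphi$ has finitely many affine pieces. By (10), their slope is at least $K^{-2}$ wherever $\varphi\ne0$.

Put

$$\omega=\frac{\delta\sigma}{2^{r+3}NK^2},\qquad s_0=\omega K^2,\qquad \zeta=\omega s_0.$$

Call $\mathbf y$ *good for $n$* if one of the conditions $\varphi<-2\omega$, $\varphi=0$, $\varphi>2\omega$ holds throughout $[-s_0,s_0]$.

The sets $\{-2\omega\le\varphi<0\}$ and $\{0<\varphi\le2\omega\}$ are intervals of length at most $2s_0$. So, on every line parallel to $\mathbf d_n$, the points that are not good have measure at most $8s_0$ in the parameter $s$.

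Conditionally on the line containing $\mathbf y$, this parameter is Gaussian, with density at most $2^{r-1}/\sigma$. By a union bound, $\mathbf y$ is good for all $n$ with probability at least $1-\delta/2$.

Suppose this happens, and let $Z$ be the optimal zero set. By (11), every feasible $\mathbf x$ whose squared error is within $\zeta$ of the optimum satisfies

$$|D^rx(n)|\le\omega/2\quad(n\in Z),\qquad |D^rx(n)|>3\omega/2\quad(n\notin Z). \tag{12}$$

By Markov's inequality, $\mathrm{OPT}^2\le\sigma^2(2\Theta^2+4N/\delta)$ with probability at least $1-\delta/2$. In that case, Theorem 2 provides such an $\mathbf x$ when it is run with accuracy

$$\delta'=\frac{\zeta}{3\sigma^2(2\Theta^2+4N/\delta)}=\frac{\delta^2}{3\cdot4^{r+3}N^2K^2(2\Theta^2+4N/\delta)}.$$

This accuracy does not depend on $\sigma$.

Finally, for $j=0,\dots,N-r$, let $Z_j$ index the $j$ smallest values of $|D^rx(n)|$. Return the best feasible vector among the $P_{Z_j}\mathbf y$. With probability at least $1-\delta$, (12) holds, and one of the $Z_j$ equals $Z$. ■

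### C. Equally Spaced Nodes

Unless P = NP, Theorem 2 cannot be made exact for all inputs, even at order two with equally spaced nodes. In particular, the polynomial-time LAE methods of [1] do not extend to all finite-state constraints on second differences.

*Proposition 3:* There is a fixed closed finite-state constraint of order 2 for which LAE regression with $t(n)=n$ is NP-hard.

*Proof:* Divide the signal into frames $0,\dots,2I$ of five samples each. Impose the following conditions, which a fixed automaton can check.

- The signal is affine on each frame.
- The lines of two adjacent frames meet at the last sample of the left frame, or at the first sample of the right frame.
- Opposite choices are made at the two ends of each odd-numbered frame.

Suppose two adjacent lines have slopes $\theta$ and $\theta'$, and the center value of the second exceeds that of the first by $H$. The two choices give $\theta'=(H-2\theta)/3$ and $\theta'=(H-3\theta)/2$, respectively.

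Define center values by $Y_0=0$, $Y_{2i-1}=Y_{2i-2}$ and $Y_{2i}=Y_{2i-1}+6\nu_i$. With these values, the slope increases from frame $2i-2$ to frame $2i$ by either $3\nu_i$ or $2\nu_i$.

Let $S=\sum_i\nu_i$. Take $\mathbf y=0$ on frame 0. On frame $2I$, let $\mathbf y$ be affine with center value $Y_{2I}$ and slope $5S/2$. On each other frame $k$, let

$$\mathbf y=Y_k+9S\,(1,-1,0,-1,1).$$

The last vector is orthogonal to affine sequences. The error on such a frame is therefore at least $36S$. Equality holds exactly when the center value is $Y_k$ and the slope has modulus at most $9S/2$.

Hence total error $36S(2I-1)$ is attainable if and only if the slope increments can sum to $5S/2$. This is equivalent to solvability of the PARTITION instance. ■

## VII. Conclusions

When the nodes and the number of sign changes are part of the input, oligo-modal LS and LAE regression are polynomial at orders one and two, and NP-hard at every higher order. At the first two orders, a sign change separates an optimal fit into independent pieces. From order three on, the pieces can remain coupled.

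For fixed order and polynomial spread, all closed finite-state constraints admit fully polynomial approximation. Under the Gaussian model that motivates LS regression, the exact maximum likelihood estimate can then be computed in polynomially many operations, with high probability. The exponents are large, and we make no claim that these algorithms are practical.

Our hard instances for $\Omega_{r,q}$ have exponential spread. We have not settled the exact worst-case complexity of $\Omega_{r,q}$, $r\ge3$, on equally spaced nodes, nor that of locally convex/concave regression. Theorems 2 and 3 apply to both problems on equally spaced nodes.
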